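\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Beyond variance reduction: the optimal complexity of controlled mini-batch algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controlled mini-batch algorithms run unmodified epochs of random reshuffling and intervene only between epochs, by choosing the next starting point and learning rate. We determine how fast such control can be on a $\mu$-strongly convex average of $P$ convex functions with $L$-Lipschitz gradients, $\rho$-Lipschitz Hessians and gradient variance $\sigma^2$ at the solution. At high accuracy and up to logarithmic factors, the optimal number of epochs is $1+\sqrt{\Lambda/\mu}$, where $\Lambda=\min\{L,\,L/P+\sqrt{\rho\sigma}\,P^{-1/4}\}$. The upper bound is attained by a new method, V-CMA, which extracts a Newton-like direction from one warm-up and one cool-down of the learning rate. On quadratic or interpolating problems it matches accelerated variance reduction, although it never corrects a stochastic gradient. The lower bound holds for every randomized controller working in finite precision, even one that chooses the data order and records every gradient.
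\end{abstract}

\begin{keyword}
random reshuffling \sep controlled mini-batch algorithms \sep oracle complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Mini-batch methods are usually improved by changing the update applied to each batch. Adaptive methods rescale it and variance-reduced methods add a correction to it. Both carry extra vectors through every step of training. In this work we study what can be achieved when the update is left untouched, for the unconstrained minimization of
\begin{equation}\label{eq:problem}
f(w)=\frac1P\sum_{i=1}^P f_i(w),\qquad w\in\R^n,\quad P\ge2 .
\end{equation}

This is the approach of the controlled mini-batch algorithms of Seccia et al.\ \cite{cma} and of the method F-CMA of Coppola et al.\ \cite{fcma}. They run a plain epoch of random reshuffling (RR) and inspect the resulting direction and loss. They then accept, reject or extrapolate the step, and adjust the learning rate. The aim is to obtain the speed of mini-batch steps together with the deterministic guarantees of a full-batch method.

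The convergence results in \cite{cma,fcma} are asymptotic, and they leave open whether control can make a mini-batch method fast. There are two obvious benchmarks. Let $\kappa=L/\mu$ be the condition number. With no control, RR converges sublinearly unless the model interpolates the data. With a vanishing learning rate, an epoch is a full gradient evaluation, and Nesterov's method needs $O(\sqrt\kappa\log(1/\varepsilon))$ epochs to reach accuracy $\varepsilon$. Variance reduction replaces $\sqrt\kappa$ by $1+\sqrt{\kappa/P}$, but it does so by changing the update. Near the solution, an epoch with a large learning rate is dominated by noise, so one might expect that a controller must eventually fall back on full gradients.

We show that this expectation is wrong, and we identify the true limit. Let $\rho$ be the Lipschitz constant of the Hessians and $\sigma^2$ the variance of the component gradients at the solution. The effect of optimal control is to replace $L$ by
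\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{L,\ \frac LP+\frac{\sqrt{\rho\sigma}}{P^{1/4}}\Big\}.
\end{equation}
Writing $\widetilde O$ to hide logarithms of $P$ and $\kappa$, our results are the following.
\begin{itemize}
\item We introduce V-CMA, whose only access to the problem is the RR routine used in \cite{fcma}. Apart from a term independent of $\varepsilon$, it needs $\widetilde O\big((1+\sqrt{\Lambda/\mu})\log(1/\varepsilon)\big)$ epochs in expectation. Its output is always correct, and it converges linearly for every sequence of permutations (Theorem~\ref{thm:upper}).
\item For quadratic components ($\rho=0$) and for interpolating models ($\sigma=0$), this amounts to $\widetilde O\big((P+\sqrt{P\kappa})\log(1/\varepsilon)\big)$ gradient evaluations, the rate of accelerated variance reduction.
\item We prove that no controlled algorithm improves on $\sqrt{\Lambda/\mu}$ by more than logarithmic factors when its data carry $O(\log(1/\varepsilon))$ digits (Theorem~\ref{thm:lower}). In particular, if $\sigma>0$ and no bound is imposed on $\rho$, control offers no polynomial gain over the accelerated full-batch method.
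\end{itemize}

The last term of \eqref{eq:Lambda} has a simple meaning. An epoch with learning rate $t/P$ imitates the gradient flow for time $t$, so it responds to curvatures as small as $1/t$. Meanwhile it wanders a distance $t\sigma/\sqrt P$, over which the curvature changes by $\rho t\sigma/\sqrt P$. The two quantities agree when $1/t=\sqrt{\rho\sigma}P^{-1/4}$.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} presents V-CMA and its analysis, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusions} discusses limitations.

\section{Related Work}
\label{sec:related}

We group the literature by the point at which it intervenes in an epoch.

\textbf{Plain reshuffling.} On strongly convex problems, RR has error $\widetilde O(1/(PK^2))$ after a large number $K$ of epochs, up to factors of $\log K$ \cite{mishchenko}, and this is tight for constant learning rates \cite{cha}. These analyses use learning rates of order at most $1/(PL)$. Recent work covers rates of order $1/L$ \cite{liu,chenzhang}. With such a rate the method stalls at a noise floor when $\sigma>0$.

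\textbf{Controlled methods.} Besides \cite{cma,fcma}, this class contains Nesterov momentum applied between epochs \cite{tran}. It also contains Lookahead \cite{lookahead} and nonlinear extrapolation of checkpoints \cite{scieur}, when they are wrapped around RR epochs. Malinovsky et al.\ \cite{malinovsky} combine a small inner step with a large outer step and recover the $O(\kappa\log(1/\varepsilon))$ epochs of gradient descent. We know of no earlier method in this class that is provably faster than the accelerated full-batch method at high accuracy for $\rho,\sigma>0$. The closest lower bound in spirit is that of Woodworth et al.\ \cite{intermittent} for intermittent communication, which concerns fresh samples and unrestricted local updates.

\textbf{Variance-reduced methods.} SVRG \cite{svrg} corrects every stochastic gradient. Its accelerated versions \cite{catalyst,katyusha} need $\widetilde O((P+\sqrt{P\kappa})\log(1/\varepsilon))$ gradients, which is essentially optimal for smooth convex components \cite{ws}. LiSSA \cite{lissa} estimates Newton directions by a stochastic recursion into which the full gradient is injected at every step. None of these inner loops is available to a controller.

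\textbf{Techniques.} Writing an inverse as a sum of exponentials on a geometric grid is a known device \cite{sachdeva}. Our up-and-down sweep resembles multigrid and the solver of Peng and Spielman \cite{peng}. Gradient steps serve as power iterations in \cite{neon}, and stability arguments for RR appear in \cite{nagaraj}. Our outer loop is the accelerated proximal point method \cite{guler,catalyst}, in the form given in \cite{luochen}. The lower bound uses Nesterov's tridiagonal quadratic \cite{nesterov}, hidden by a random rotation as in \cite{ws}.

To summarize, the new ingredients are the extraction of a preconditioner from unmodified noisy epochs, and the use of the gradient noise to limit what any epoch can reveal.

\section{V-cycle Controlled Mini-batch Algorithm}
\label{sec:method}

\subsection{Initial assumptions}

Algorithm~\ref{alg:rr} is the inner routine of \cite{fcma}, normalized as in \eqref{eq:problem}. It returns the epoch direction $d$ and the running loss $\tilde f$. The last point of the epoch is $w+td$, where $t=P\zeta$. For $\zeta=0$ the routine returns $-\nabla f(w)$ and $f(w)$.

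\begin{algorithm}[h!]
\footnotesize
\caption{\texttt{Random Reshuffling}: \texttt{RR}$(w,\zeta)$}
\label{alg:rr}
\begin{algorithmic}[1]
\STATE Draw a fresh uniform permutation $(h_1,\dots,h_P)$ and set $\tilde w_0=w$
\STATE For $s=1,\dots,P$, set $\tilde w_s=\tilde w_{s-1}-\zeta\nabla f_{h_s}(\tilde w_{s-1})$
\STATE \textbf{Output} $d=-\frac1P\sum_s\nabla f_{h_s}(\tilde w_{s-1})$ and $\tilde f=\frac1P\sum_s f_{h_s}(\tilde w_{s-1})$
\end{algorithmic}
\end{algorithm}

A \emph{controlled algorithm} is any procedure, possibly randomized, that accesses the problem only through calls \texttt{RR}$(w,\zeta)$ with $\zeta\in[0,2/L]$. Each call counts as one epoch. The calls have \emph{precision} $\eta\ge0$ if each output may carry an arbitrary error of norm at most $\eta$.

\begin{assumption}[Convexity and smoothness]\label{ass:smooth}
Each $f_i$ is twice continuously differentiable, with $0\preceq\nabla^2f_i\preceq LI$. The average $f$ is $\mu$-strongly convex, with minimizer $w^*$ and minimum $f^*$.
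\end{assumption}

\begin{assumption}[Lipschitz Hessians]\label{ass:hess}
$\|\nabla^2f_i(u)-\nabla^2f_i(v)\|\le\rho\|u-v\|$ for all $i,u,v$.
\end{assumption}

\begin{assumption}[Noise and initial gap]\label{ass:noise}
The vectors $\xi_i=\nabla f_i(w^*)$ satisfy $\frac1P\sum_i\|\xi_i\|^2\le\sigma^2$. The initial point $w^0=0$ satisfies $f(w^0)-f^*\le\Delta$.
\end{assumption}

These assumptions are in force throughout. They imply that each step $w\mapsto w-\zeta\nabla f_i(w)$ with $\zeta\le2/L$ is nonexpansive.

To analyze an epoch, we generate its permutation from independent uniform times $\tau_1,\dots,\tau_P\in[0,1]$ and apply component $i$ at time $\tau_i$. Let $x(\tau)$ be the resulting right-continuous trajectory, and let $a_i=\zeta\nabla f_i(x(\tau_i-))$. Let $x^{(i)}$ be the trajectory in which component $i$ is skipped. By nonexpansiveness,
\begin{equation}\label{eq:stab}
\|x(\tau)-x^{(i)}(\tau)\|\le\|a_i\|\,\mathbf 1\{\tau_i\le\tau\}.
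\end{equation}
Moreover, $x^{(i)}$ is independent of $\tau_i$, and $x(\tau_i-)=x^{(i)}(\tau_i)$ almost surely. Hence, for every locally bounded measurable $\varphi$,
\begin{equation}\label{eq:loo}
\E\,\varphi\big(\tau_i,x(\tau_i-)\big)=\int_0^1\E\,\varphi\big(\tau,x^{(i)}(\tau)\big)\,d\tau .
\end{equation}

The first lemma says that a linear epoch applies a matrix exponential, with an error that depends neither on the length of the epoch nor on the dimension.

\begin{lemma}[An epoch is an exponential]\label{lem:exp}
Let $0\preceq H_i\preceq LI$, $H=\frac1P\sum_iH_i$, $0<\zeta\le1/L$ and $t=P\zeta$. For a uniform permutation, let $A=(I-\zeta H_{h_P})\cdots(I-\zeta H_{h_1})$. Then, for every $v$,
\[
\E\|Av-e^{-tH}v\|^2\le2\zeta L\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Use the construction above with components $\frac12\langle w,H_iw\rangle$ and starting point $v$, so that $x(1)=Av$. Since $H_i^2\preceq LH_i$, step $i$ decreases $\|x\|^2$ by at least $(2/(\zeta L)-1)\|a_i\|^2$. Therefore
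\[
\sum_i\|a_i\|^2\le\zeta L\|v\|^2 .
\]
The Efron--Stein inequality states that $\operatorname{Var}Z\le\sum_i\E(Z-Z_i)^2$ whenever $Z$ is a function of independent variables and $Z_i$ is a function of all but the $i$-th. Applying it to each coordinate and using \eqref{eq:stab} gives $\E\|Av-\E Av\|^2\le\zeta L\|v\|^2$.

For the bias, fix a unit vector $u$ and put $u(\tau)=e^{-t(1-\tau)H}u$. Then $u'(\tau)=\zeta\sum_iH_iu(\tau)$. Following $\langle u(\tau),x(\tau)\rangle$ from $0$ to $1$ gives
\[
\langle u,Av-e^{-tH}v\rangle=\sum_i\Big(\int_0^1\langle\zeta H_iu(\tau),x(\tau)\rangle\,d\tau-\langle\zeta H_iu(\tau_i),x(\tau_i-)\rangle\Big).
\]
By \eqref{eq:loo}, the expectation equals $\E\int_0^1\sum_i\langle\zeta H_iu(\tau),x(\tau)-x^{(i)}(\tau)\rangle\,d\tau$. We also have
\[
\int_0^1\sum_i\|\zeta H_iu(\tau)\|^2d\tau\le\zeta L\int_0^1\langle u(\tau),u'(\tau)\rangle\,d\tau\le\frac{\zeta L}2 .
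\]
The Cauchy--Schwarz inequality and \eqref{eq:stab} now give $\|\E Av-e^{-tH}v\|\le\zeta L\|v\|/\sqrt2$. Adding the squared bias to the variance proves the claim.
\end{proof}

The second lemma bounds how far an epoch of the original problem travels.

\begin{lemma}[Displacement bounded]\label{lem:disp}
Let $0<\zeta\le1/(2L)$, $t=P\zeta$ and $r_t^2=2t(f(w)-f^*)+7t^2\sigma^2/P$. An epoch started at $w$ satisfies
\[
\E\|\tilde w_P-w\|\le r_t,\qquad \frac1P\sum_{s=0}^{P-1}\E\|\tilde w_s-w\|\le2r_t .
\]
\end{lemma}

\begin{proof}
Write $x_i=x(\tau_i-)$ and $g_i=\nabla f_i(x_i)$. Convexity and smoothness give
\begin{align*}
\langle g_i,w-x_i\rangle&\le f_i(w)-f_i(x_i),\\
f_i(x_i)&\ge f_i(w^*)+\langle\xi_i,x_i-w^*\rangle+\tfrac1{2L}\|g_i-\xi_i\|^2 .
\end{align*}
Since $\zeta/L\ge2\zeta^2$, step $i$ increases $\|x-w\|^2$ by at most
\begin{equation}\label{eq:jump}
2\zeta\big(f_i(w)-f_i(w^*)\big)-2\zeta\langle\xi_i,x_i-w^*\rangle+\zeta^2\|g_i\|^2-2\zeta^2\|g_i-\xi_i\|^2 .
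\end{equation}
Fix $\tau$, sum over the indices with $\tau_i\le\tau$, and take expectations. The first term contributes $2\tau t(f(w)-f^*)$. For the second, \eqref{eq:loo}, the identity $\sum_i\xi_i=0$ and \eqref{eq:stab} give
\[
-\E\sum_{\tau_i\le\tau}\langle\xi_i,x_i-w^*\rangle
=\int_0^\tau\sum_i\E\langle\xi_i,x(s)-x^{(i)}(s)\rangle\,ds
\le\zeta\,\E\sum_{\tau_i\le\tau}\|\xi_i\|\|g_i\| .
\]
The triangle inequality yields $\|g_i\|^2+2\|\xi_i\|\|g_i\|\le2\|g_i-\xi_i\|^2+7\|\xi_i\|^2$. Together with \eqref{eq:jump}, this proves $\E\|x(\tau)-w\|^2\le r_t^2$ for all $\tau$.

The first claim is the case $\tau=1$. The spacings of the ordered times have mean $1/(P+1)$ and are independent of the permutation. Thus $\frac1{P+1}\sum_{s=0}^P\E\|\tilde w_s-w\|=\int_0^1\E\|x(\tau)-w\|\,d\tau\le r_t$, which gives the second claim.
\end{proof}

\subsection{Learning-rate V-cycle}

Let $x$ be the current point and $H=\nabla^2f(x)$. To apply $e^{-tH}$ to a vector $v$, we move from $x$ along $v$ by a distance well above the noise level and run one plain epoch from there. The end point is used only as a measurement.

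Fix
\[
J=\lceil\log_2P\rceil,\qquad\theta=\frac1{2400J}.
\]
Given $\lambda,D>0$, define
\begin{equation}\label{eq:R}
R=\Big(\frac{2D}\lambda+\frac{7\sigma^2}{P\lambda^2}\Big)^{1/2},\qquad\omega=\frac R\theta .
\end{equation}
The \emph{probe} is
\[
\mathcal P_t(v)=v+\frac{\|v\|}{\omega}\,t\,d,\qquad\text{where $d$ is returned by }\texttt{RR}\Big(x+\omega\frac v{\|v\|},\frac tP\Big),
\]
with $\mathcal P_t(0)=0$. In this subsection we assume that
\begin{equation}\label{eq:cond}
f(x)-f^*\le D,\qquad\lambda\ge\frac{2L}{P\theta^2},\qquad3\rho R\le\theta^2\lambda,\qquad\eta\le\lambda R .
\end{equation}

\begin{lemma}[Accuracy of a probe]\label{lem:probe}
Under \eqref{eq:cond}, for every $v$ and $0<t\le1/\lambda$,
\[
\E\|\mathcal P_t(v)-e^{-tH}v\|\le4\theta\sqrt{\lambda t}\,\|v\| .
\]
\end{lemma}

\begin{proof}
By homogeneity, take $\|v\|=\omega$. Note that $\zeta=t/P\le1/(2L)$. Let $\tilde w'_s$ be the epoch started at $x+v$. For the analysis only, let $\tilde w_s$ be the epoch started at $x$ with the same permutation, and put $\delta_s=\tilde w_s'-\tilde w_s$. Up to an error of norm $t\eta$,
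\[
\mathcal P_t(v)=\tilde w'_P-x=\delta_P+(\tilde w_P-x).
\]
We have $\delta_s=(I-\zeta\tilde H_s)\delta_{s-1}$, where $\tilde H_s$ is the average of $\nabla^2f_{h_s}$ on the segment from $\tilde w_{s-1}$ to $\tilde w'_{s-1}$. Hence $\|\delta_s\|\le\omega$ and
\[
\|\tilde H_s-\nabla^2f_{h_s}(x)\|\le\rho(\|\tilde w_{s-1}-x\|+\omega).
\]
Let $A$ be the product in Lemma~\ref{lem:exp} for $H_i=\nabla^2f_i(x)$. All factors are contractions, so telescoping and Lemma~\ref{lem:disp} give $\E\|\delta_P-Av\|\le t\rho(2r_t+\omega)\omega$. Therefore
\[
\frac{\E\|\mathcal P_t(v)-e^{-tH}v\|}{\omega}\le\sqrt{\frac{2tL}P}+t\rho(2r_t+\omega)+\frac{r_t}\omega+\frac{t\eta}\omega .
\]
Since $r_t\le R\sqrt{\lambda t}$ and $\lambda t\le1$, each of the four terms is at most $\theta\sqrt{\lambda t}$ by \eqref{eq:cond}.
\end{proof}

Algorithm~\ref{alg:vc} combines probes into an approximation of $(H+\lambda I)^{-1}g$. The order of the probes matters. The warm-up removes the components of high curvature before the large, inaccurate learning rates are used. The cool-down damps the errors that those rates leave in directions of high curvature.

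\begin{algorithm}[h!]
\footnotesize
\caption{\texttt{V-cycle}: \texttt{VC}$(x,g,\lambda,D)$}
\label{alg:vc}
\begin{algorithmic}[1]
\STATE Set $t_j=2^{j-J}/\lambda$ for $j=0,\dots,J$, and $v_0=g$
\STATE For $j=1,\dots,J$, set $v_j=\mathcal P_{t_j}(v_{j-1})$ \hfill(warm-up)
\STATE Set $z_J=t_Jv_J$
\STATE For $j=J,\dots,1$, set $z_{j-1}=t_{j-1}v_{j-1}+\mathcal P_{t_j}(z_j)$ \hfill(cool-down)
\STATE \textbf{Output} $z_0$
\end{algorithmic}
\end{algorithm}

Put $B=H+\lambda I$ and $\|v\|_B=\langle v,Bv\rangle^{1/2}$. Let $s_0=0$, $s_j=t_1+\dots+t_j$ and
\[
M(\nu)=\sum_{j=0}^Jt_je^{-2s_j\nu}.
\]

\begin{proposition}[The V-cycle is a preconditioner]\label{prop:vc}
Under \eqref{eq:cond},
\[
\tfrac15B^{-1}\preceq M(H)\preceq\tfrac72B^{-1},\qquad
\E\|z_0-M(H)g\|_B\le0.049\,\|g\|_{B^{-1}} .
\]
\end{proposition}

\begin{proof}
Note that $t_0\le1/(P\lambda)\le1/L$. Let $0\le\nu\le L$. We have $\lambda M(\nu)\le2$. Since $t_j=s_j-s_{j-1}$ for $j\ge1$, comparison with an integral gives $\nu M(\nu)\le\nu t_0+\frac12\le\frac32$. The intervals $[s_j,s_j+2t_j]$ cover $[0,2/\lambda]$, so
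\[
M(\nu)\ge\frac12\int_0^{2/\lambda}e^{-2s(\nu+\lambda)}ds\ge\frac{1-e^{-4}}{4(\nu+\lambda)} .
\]
This proves the first claim. Next,
\begin{equation}\label{eq:smoothing}
\|B^{1/2}e^{-s_jH}\|\le\sqrt{2/t_j}\qquad(0\le j\le J).
\end{equation}
For $j=0$ this follows from $L+\lambda\le2/t_0$. For $j\ge1$ it follows from $s_j\ge t_j$ and $\nu e^{-2t_j\nu}\le1/t_j$.

Let $\gamma=\|g\|_{B^{-1}}$ and $\beta=4\theta$, so that $J\beta=1/600$. Write
\[
v_j=e^{-t_jH}v_{j-1}+e_j,\qquad z_{j-1}=t_{j-1}v_{j-1}+e^{-t_jH}z_j+e_j' .
\]
Each probe uses a fresh permutation, so Lemma~\ref{lem:probe} applies conditionally on the past.

\emph{Warm-up.} We show by induction that $\E\|v_j\|\le2\gamma/\sqrt{t_j}$. If this holds for the indices below $j$, then $\E\|e_i\|\le2\sqrt2\,\beta\sqrt\lambda\,\gamma$ for $1\le i\le j$. Consequently,
\begin{equation}\label{eq:up}
\E\|v_j-e^{-s_jH}g\|\le3J\beta\sqrt\lambda\,\gamma .
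\end{equation}
By \eqref{eq:smoothing} and $\lambda\le1/t_j$, we get $\E\|v_j\|\le(\sqrt2+3J\beta)\gamma/\sqrt{t_j}$, which closes the induction.

\emph{Cool-down.} We have $\E\|z_{j-1}\|\le2\gamma\sqrt{t_{j-1}}+(1+\beta)\E\|z_j\|$ and $\sum_j\sqrt{t_j}\le3.42/\sqrt\lambda$. Hence $\E\|z_j\|\le7\gamma/\sqrt\lambda$ and $\E\|e_j'\|\le7\beta\sqrt{t_j}\,\gamma$. Unrolling the recursion gives
\[
z_0-M(H)g=\sum_{j=0}^Jt_je^{-s_jH}\big(v_j-e^{-s_jH}g\big)+\sum_{j=1}^Je^{-s_{j-1}H}e_j' .
\]
By \eqref{eq:smoothing} and \eqref{eq:up}, the expected $B$-norm of this vector is at most
\[
3\sqrt2\cdot3.42\,J\beta\gamma+14J\beta\gamma\le29J\beta\gamma\le0.049\gamma .\qedhere
\]
\end{proof}

\subsection{Convergence of V-CMA}

V-CMA (Algorithm~\ref{alg:main}) uses the V-cycle to solve the subproblems of an accelerated proximal point method. As in \cite{fcma}, a tentative step is checked against the true objective. The proximal term appears only in the computations of the controller, and all epochs run on the original functions $f_i$.

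\begin{algorithm}[h!]
\footnotesize
\caption{\texttt{V-CMA}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $u^0=w^0$, $\Delta_0=2\Delta$ and $k=0$
\WHILE{$\Delta_k>\varepsilon$}
\STATE Set $\lambda_k=\min\big\{L,\ \mu+6\theta^{-2}\big(\Lambda+(\rho^2\Delta_k)^{1/3}\big)\big\}$ and let $\alpha_k>0$ solve $\lambda_k\alpha_k^2=\mu(1+2\alpha_k)$
\STATE Set $c^k=\frac{(1+\alpha_k)w^k+\alpha_ku^k}{1+2\alpha_k}$, $\phi_k=f+\frac{\lambda_k}2\|\cdot-c^k\|^2$ and $x=w^k$
\WHILE{the value $\hat g$ of $\nabla\phi_k(x)$ computed from \texttt{RR}$(x,0)$ has $\|\hat g\|>\frac13\sqrt{\mu\Delta_k}$}
\STATE Set $z=\texttt{VC}(x,\hat g,\lambda_k,3\Delta_k)$; if $\|z\|>200R$, with $R$ as in \eqref{eq:R}, set $z=0$
\STATE Compute $\phi_k$ at $x-z/200$ and at $x-\hat g/(2L)$ from \texttt{RR}$(\cdot,0)$
\STATE Replace $x$ by the one of these two points with the smaller computed value
\ENDWHILE
\STATE Set $w^{k+1}=x$, $u^{k+1}=x+(x-w^k)/\alpha_k$, $\Delta_{k+1}=\frac{4+\alpha_k}{4+2\alpha_k}\Delta_k$, and increase $k$ by one
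\ENDWHILE
\STATE \textbf{Output} $w^k$
\end{algorithmic}
\end{algorithm}

We assume $0<\varepsilon\le\Delta$ and allow any precision
\begin{equation}\label{eq:precision}
0\le\eta\le10^{-7}\min\big\{\varepsilon/\kappa,\ \sqrt{\mu\varepsilon/\kappa}\big\}.
\end{equation}
The proof has three steps:
\begin{itemize}
\item[i)] $\Delta_k$ bounds $E_k=f(w^k)-f^*+\frac\mu2\|u^k-w^*\|^2$ (Lemma~\ref{lem:outer});
\item[ii)] each inner loop is short (Proposition~\ref{prop:inner});
\item[iii)] the costs add up to the stated bound (Theorem~\ref{thm:upper}).
\end{itemize}

\begin{lemma}[$E_k\le\Delta_k$]\label{lem:outer}
If $E_k\le\Delta_k$, then $\phi_k(w^k)-f^*\le3\Delta_k$. If in addition the inner loop stops, then $E_{k+1}\le\Delta_{k+1}$.
\end{lemma}

\begin{proof}
Drop the index $k$ and mark the index $k+1$ by $+$. The first claim follows from
\[
\tfrac\lambda2\|w-c\|^2\le\tfrac\mu2\|w-u\|^2\le\mu\|u-w^*\|^2+2(f(w)-f^*).
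\]
Let $p=\nabla f(w^+)$ and $e=\nabla\phi(w^+)=p+\lambda(w^+-c)$. The stopping rule and \eqref{eq:precision} give $\|e\|^2\le\mu\Delta_k/4$. The definitions of $\alpha$, $c$ and $u^+$ give
\[
w^+-w=\alpha(u^+-w^+),\qquad u^+-u=\alpha(w^+-u^+)-\tfrac\alpha\mu(p-e).
\]
By convexity,
\begin{align*}
E^+-E&\le\langle p,w^+-w\rangle+\mu\langle u^+-u,u^+-w^*\rangle\\
&=-\alpha\langle p,w^+-w^*\rangle+\alpha\mu\langle w^+-u^+,u^+-w^*\rangle+\alpha\langle e,u^+-w^*\rangle .
\end{align*}
We have $\langle p,w^+-w^*\rangle\ge f(w^+)-f^*+\frac\mu2\|w^+-w^*\|^2$ and $2\langle w^+-u^+,u^+-w^*\rangle\le\|w^+-w^*\|^2-\|u^+-w^*\|^2$. So the first two terms sum to at most $-\alpha E^+$. The third is at most $\alpha\|e\|^2/\mu+\alpha E^+/2$. Thus $(1+\alpha/2)E^+\le(1+\alpha/4)\Delta_k$.
\end{proof}

\begin{proposition}[Length of the inner loop]\label{prop:inner}
Suppose that $E_k\le\Delta_k$ and $\Delta_k>\varepsilon$. For every choice of permutations, the inner loop stops after $O((L/\lambda_k)\log2\kappa)$ iterations. With uniform permutations, its expected length is $O(\log2\kappa)$.
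\end{proposition}

\begin{proof}
Write $\phi=\phi_k$, $\lambda=\lambda_k$ and $D=3\Delta_k$. At an inner iteration, let $g=\nabla\phi(x)$ and $G=\phi(x)-\min\phi$. The loop condition gives $\|g\|\ge\frac16\sqrt{\mu\Delta_k}$, and $\phi$ is $2L$-smooth. With \eqref{eq:precision}, this yields
\begin{equation}\label{eq:floor}
G\ge\frac{\|g\|^2}{4L}\ge\frac{\Delta_k}{144\kappa},\qquad\eta\le10^{-6}\|g\|,\qquad2\eta\le3\cdot10^{-5}\,\frac{\|g\|^2}{4L}.
\end{equation}
The point $x-\hat g/(2L)$ lowers $\phi$ by at least $(\|g\|^2-\eta^2)/(4L)$, and the comparison of computed values loses at most $2\eta$. So every iteration lowers $\phi$ by at least $\|g\|^2/(8L)\ge\lambda G/(4L)$. By Lemma~\ref{lem:outer}, both $G$ and $f(x)-f^*$ stay at most $D$. In view of \eqref{eq:floor}, this proves the first claim, and also the second when $\lambda=L$.

Now let $\lambda<L$. The definition of $\lambda_k$ gives
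\[
\lambda\ge\frac{6L}{P\theta^2},\qquad\lambda^3\ge\frac{72\rho^2D}{\theta^4},\qquad\lambda^2\ge\frac{16\rho\sigma}{\theta^2\sqrt P}.
\]
The last two bounds imply $3\rho R\le\theta^2\lambda$. Also $\lambda R\ge\sqrt{\mu\varepsilon}\ge\eta$. So \eqref{eq:cond} holds.

On the ball of radius $R$ around $x$ we have $\frac12B\preceq\nabla^2\phi\preceq\frac32B$, because $\rho R\le\lambda/2$. This ball contains the minimizer $\bar x$ of $\phi$, since $\|x-\bar x\|^2\le2G/\lambda$. With $\gamma=\|g\|_{B^{-1}}$, it follows that
\begin{equation}\label{eq:decrement}
G\le\gamma^2,\qquad\gamma\le\tfrac32\|x-\bar x\|_B\le3\sqrt G .
\end{equation}
Moreover, $\gamma^2\ge\|g\|^2/(2L)\ge\varepsilon/(72\kappa)$, so $\|\hat g-g\|_{B^{-1}}\le\eta/\sqrt\mu\le10^{-6}\gamma$.

By Proposition~\ref{prop:vc} and Markov's inequality, the output $z$ of the V-cycle satisfies $\|z-M(H)g\|_B\le\gamma/10$ with conditional probability at least $1/2$. On this event,
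\[
\langle g,z\rangle\ge\gamma^2/10,\qquad\|z\|_B\le3.6\gamma .
\]
Then $\|z\|\le11\sqrt{D/\lambda}\le200R$ by \eqref{eq:decrement}. So $z$ is kept and $x-z/200$ lies in the ball. Therefore
\[
\phi\Big(x-\frac z{200}\Big)\le\phi(x)-\frac{\gamma^2}{2000}+\frac34\Big(\frac{3.6\gamma}{200}\Big)^2\le\phi(x)-\frac G{4000}.
\]
After the loss of $2\eta$, the iteration still multiplies $G$ by at most $1-1/5000$. By \eqref{eq:floor}, this can happen only $O(\log2\kappa)$ times before the loop stops, which proves the second claim.
\end{proof}

\begin{theorem}[Complexity of V-CMA]\label{thm:upper}
Under \eqref{eq:precision}, for every sequence of permutations, V-CMA returns a point with $f(w)-f^*\le\varepsilon$ within $\widetilde O(\kappa\log(2\Delta/\varepsilon))$ epochs. With independent uniform permutations, the expected number of epochs is at most
\[
C\log^2(2P)\log(2\kappa)\left[\Big(1+\sqrt{\frac\Lambda\mu}\Big)\log\frac{2\Delta}\varepsilon+\Big(\frac{\rho^2\Delta}{\mu^3}\Big)^{1/6}\right],
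\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Strong convexity gives $E_0\le2\Delta$. By Lemma~\ref{lem:outer} and Proposition~\ref{prop:inner}, every inner loop stops and $E_k\le\Delta_k$ for all $k$. So the output is correct.

Since $\lambda_k\ge\mu$ and $\alpha_k\ge\sqrt{\mu/\lambda_k}$,
\begin{equation}\label{eq:rate}
\tfrac16\sqrt{\mu/\lambda_k}\le\log(\Delta_k/\Delta_{k+1})\le\log2 .
\end{equation}
Each inner iteration uses $O(J)$ epochs. By \eqref{eq:rate}, $\sum_kL/\lambda_k\le6\kappa\log(4\Delta/\varepsilon)$, and the first claim follows from Proposition~\ref{prop:inner}.

Again by \eqref{eq:rate}, the number of outer iterations with $2^{-l}\Delta<\Delta_k\le2^{1-l}\Delta$ is
\[
O\Big(1+J\sqrt{\Lambda/\mu}+J\big(2^{-l}\rho^2\Delta/\mu^3\big)^{1/6}\Big).
\]
Each of them uses $O(J\log2\kappa)$ epochs in expectation. Summing over $0\le l\le\log_2(2\Delta/\varepsilon)$ proves the second claim.
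\end{proof}

\subsection{Implementation strategy and hyper-parameters}

During an epoch, V-CMA performs only the plain update. Between epochs it stores $O(\log P)$ vectors and forms linear combinations of them. Its inputs are $\varepsilon$ and the bounds $L,\mu,\Delta,\rho,\sigma$. The first claim of Theorem~\ref{thm:upper} does not use the validity of $\rho$ or $\sigma$. Wrong values for these two can therefore slow the method down, but cannot make it fail.

\section{Lower bound for controlled algorithms}
\label{sec:lower}

We now give the controller more power. It may choose every permutation, and it receives the entire \emph{record} of each epoch: all the values $f_{h_s}(\tilde w_{s-1})$ and gradients $\nabla f_{h_s}(\tilde w_{s-1})$, each with error at most $\eta$. In keeping with finite precision, its query points and its output have norm at most $1/\eta$. Below, $c$, $C$ and their indexed versions are positive absolute constants.

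\subsection{The hard instance}

Fix $a\ge4\mu$ and an integer $N$. Write $w=(x,y)\in\R^{n-P}\times\R^P$. Let $u_1,\dots,u_N$ be orthonormal vectors in $\R^{n-P}$, and put $x_j=\langle u_j,x\rangle$. Let $x_0$ denote the constant $b=\sqrt{8\Delta/a}$, and let $\vartheta\in(0,1)$ solve $(1-\vartheta)^2/\vartheta=4\mu/a$. Define
\[
q(w)=\frac a8\Big[\sum_{j=1}^N(x_j-x_{j-1})^2+(1-\vartheta)x_N^2\Big],\qquad
q^{[k]}(w)=\frac a8\sum_{j=1}^k(x_j-x_{j-1})^2 .
\]
Both Hessians lie between $0$ and $aI$, and $q(0)=\Delta$. Setting the gradient to zero shows that $q+\frac\mu2\|\cdot\|^2$ is minimized at $w^*=(\sum_jb\vartheta^ju_j,0)$. We have $\|w^*\|^2\le2\Delta/\mu$ and
\begin{equation}\label{eq:theta}
\log(1/\vartheta)\le\vartheta^{-1/2}-\vartheta^{1/2}=2\sqrt{\mu/a}.
\end{equation}

We hide $q$ inside a small ball. Let $r=\sigma/(a\sqrt P)$ and assume $\Delta\le\mu r^2/2$, so that $\|w^*\|\le r$ and $b\le r$. Fix smooth functions $\chi,\psi$ on $\R$ such that:
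\begin{itemize}
\item $0\le\chi\le1$, with $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$;
\item $0\le\psi''\le1$, with $\psi=0$ on $(-\infty,1]$ and $\psi''=1$ on $[3/2,\infty)$.
\end{itemize}
On the ball $\|w\|\le3r$ we have $q\le Car^2$ and $\|\nabla q\|\le Car$. Hence the second and third derivatives of $\chi(\|w\|/r)q(w)$ have norms at most $C_1a$ and $C_1a/r$. Define
\begin{equation}\label{eq:hard}
\begin{gathered}
f(w)=\chi\Big(\frac{\|w\|}r\Big)q(w)+6C_1ar^2\psi\Big(\frac{\|w\|}r\Big)+\frac\mu2\|w\|^2,\\
f_i(w)=f(w)+\sigma\Big(y_i-\frac1P\sum_{l=1}^Py_l\Big).
\end{gathered}
\end{equation}
The Hessian of $r^2\psi(\|w\|/r)$ has eigenvalues $\psi''(s)$ and $\psi'(s)/s$, where $s=\|w\|/r$. They lie in $[0,1]$ and are at least $1/6$ for $2\le s\le3$, the only region where the first term of $f$ may be nonconvex. Therefore
\begin{equation}\label{eq:regular}
\mu I\preceq\nabla^2f\preceq\bar aI,\qquad\|\nabla^3f\|\le\bar a/r,\qquad\bar a=C_2a\ge a .
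\end{equation}
The minimizer of $f$ is $w^*$, we have $f(0)-f^*\le\Delta$, and $\|\xi_i\|\le\sigma$. So Assumptions~\ref{ass:smooth}--\ref{ass:noise} hold provided that
\begin{equation}\label{eq:admissible}
\bar a\le L/4,\qquad C_2a^2\le\rho\sigma/\sqrt P .
\end{equation}

Let $f^{[k]}$ and $f_i^{[k]}$ be the \emph{truncated} instance, obtained by replacing $q$ with $q^{[k]}$. It also satisfies \eqref{eq:regular}, and it depends only on $u_1,\dots,u_k$. Its gradient has the form
\begin{equation}\label{eq:radial}
\nabla f^{[k]}(w)=\pi(w)\,w+\chi(\|w\|/r)\nabla q^{[k]}(w),\qquad0\le\pi(w)\le\bar a .
\end{equation}
The bounds on the scalar $\pi(w)$ hold because it is the second derivative of $f^{[k]}$ along any unit vector of the $y$-space orthogonal to $y$.

\subsection{What one epoch can reveal}

With a small learning rate, an epoch is short in flow time. With a large one, the noise drives the iterate out of the ball. In both cases the epoch is exposed to $q$ only briefly.

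\begin{lemma}[Time in the ball bounded]\label{lem:time}
Assume \eqref{eq:admissible}. For any starting point, permutation and $\zeta\le2/L$, an epoch on a truncated instance satisfies
\[
\zeta a\cdot\#\{0\le s<P:\|\tilde w_s\|\le3r\}\le C_3 .
\]
\end{lemma}

\begin{proof}
We may assume $P\zeta a>576C_2$. Suppose that two iterates $\tilde w_s,\tilde w_{s'}$ lie in the ball, with $1/(\zeta\bar a)\le s'-s\le P/2$. By \eqref{eq:radial}, their $y$-parts satisfy
\[
y^{(s')}=\beta_sy^{(s)}-\zeta\sum_{j=s+1}^{s'}\beta_j\xi_{h_j},\qquad(1-\zeta\bar a)^{s'-j}\le\beta_j\le1 .
\]
Since $\zeta\bar a\le1/2$, at least $1/(2\zeta\bar a)$ of the coefficients in the sum are at least $1/2$. The indices $h_j$ are distinct, so
\[
\Big\|\sum_j\beta_j\xi_{h_j}\Big\|^2=\sigma^2\Big(\sum_j\beta_j^2-\frac1P\Big(\sum_j\beta_j\Big)^2\Big)\ge\frac{\sigma^2}2\sum_j\beta_j^2\ge\frac{\sigma^2}{16\zeta\bar a}.
\]
Hence $36r^2\ge\zeta\sigma^2/(16\bar a)=P\zeta a\,r^2/(16C_2)$, a contradiction. Each half of the epoch therefore contains at most $1+1/(\zeta\bar a)$ iterates in the ball, which proves the claim.
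\end{proof}

Let $T_j(w)=(x_j^2+\dots+x_N^2)^{1/2}$.

\begin{lemma}[Limited propagation]\label{lem:prop}
In the setting of Lemma~\ref{lem:time}, let $k\ge1$ and $T_{k+1}(\tilde w_0)\le\iota$. Then, for all $s$ and $1\le j\le N-k$,
\[
T_{k+j}(\tilde w_s)\le3r\,C_3^j/j!+\iota e^{C_3}.
\]
\end{lemma}

\begin{proof}
The Hessian of a truncated $q$ is tridiagonal in the coordinates $x_j$ and has norm at most $a$. So \eqref{eq:radial} gives, for $l\ge2$,
\[
T_l(\tilde w_{s+1})\le T_l(\tilde w_s)+\zeta a\,\mathbf 1\{\|\tilde w_s\|\le3r\}\,T_{l-1}(\tilde w_s).
\]
Let $S_s=\zeta a\cdot\#\{s'<s:\|\tilde w_{s'}\|\le3r\}$. Inside the ball we have $T_k\le3r$. Induction on $s$, using the convexity of $S^j$ and $e^S$, gives $T_{k+j}(\tilde w_s)\le3rS_s^j/j!+\iota e^{S_s}$. Finally, $S_s\le C_3$ by Lemma~\ref{lem:time}.
\end{proof}

\begin{theorem}[Limit of control]\label{thm:lower}
Let $L,\mu,\rho,\sigma,P$ satisfy $\Lambda\ge C\mu$. There is $\bar\Delta>0$, depending only on these parameters, with the following property. Let $0<\varepsilon<\Delta\le\bar\Delta$, let $\eta>0$ satisfy $1/\eta\ge\max\{P,L,1/\mu,\sigma\}$, and let
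\[
K+1\le c\,\sqrt{\frac\Lambda\mu}\;\frac{\log(\Delta/(\kappa\varepsilon))}{\log(1/\eta)} .
\]
In every sufficiently large dimension, for every controlled algorithm that runs at most $K$ epochs, there are an instance satisfying Assumptions~\ref{ass:smooth}--\ref{ass:noise} and answers of precision $\eta$ for which the output has $f(w)-f^*>\varepsilon$ with probability at least $9/10$.
\end{theorem}

\begin{proof}
Take $a=c_0\Lambda$ with $c_0$ small, and $C$ large enough that $a\ge4\mu$. Put $m=\lceil C_4\log(1/\eta)\rceil\ge2$, $k_e=1+em$ and $N=k_K+1$. We first construct an instance with the following property, for all sufficiently small $\iota>0$:
\begin{itemize}
\item[$(*)$] if an epoch starts at a point with $T_{k_{e-1}+1}\le\iota$, where $1\le e\le K$, then its record on the instance truncated at $k_e$ is within $\eta$ of its true record.
\end{itemize}

\emph{Case 1: $L/P\ge\Lambda/2$.} Take $f_1=P(q+\frac\mu2\|\cdot\|^2)$ and $f_i=0$ for $i>1$, with any $\bar\Delta$. Truncate by replacing $q$ with $q^{[k]}$. The assumptions hold even with $\rho=\sigma=0$. The only nonzero entry of a record is the evaluation of $f_1$ at the starting point. Truncation changes its gradient by at most $L\iota$ and its value by at most $L\iota^2$, so $(*)$ holds.

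\emph{Case 2: $L/P<\Lambda/2$.} Then $\rho\sigma/\sqrt P\ge\Lambda^2/4$, so \eqref{eq:admissible} holds. Take the instance \eqref{eq:hard} and $\bar\Delta=\mu r^2/2$. By Lemma~\ref{lem:prop}, the truncated trajectory satisfies
\[
T_{k_e}\le\delta:=3rC_3^m/m!+\iota e^{C_3}.
\]
The function $f-f^{[k_e]}$ vanishes outside the ball of radius $3r$. Inside the ball, its value is at most $aT_{k_e}^2/2$ and its gradient has norm at most $CaT_{k_e}$. The true steps are nonexpansive, so the true trajectory stays within $CP\delta$ of the truncated one.

The true iterates are within $1/\eta+r+P\zeta\sigma$ of $w^*$. This distance, the radius $r$ and the gradients at these iterates are all bounded by a fixed power of $1/\eta$. For $\delta\le1$, the two records therefore differ by at most $\eta^{-C}\delta$. This is at most $\eta$ when $C_4$ is large and $\iota$ is small, so $(*)$ holds.

\emph{Hiding the directions.} Fix such an $\iota\le b\vartheta^N/2$, and draw the orthonormal family $u_1,\dots,u_N$ uniformly. Consider the run in which epoch $e$ is answered exactly from the instance truncated at $k_e$, and regard the output as query $K+1$. Query $e$ depends only on the coins of the algorithm and on $u_1,\dots,u_{k_{e-1}}$. Given these, each later $u_j$ is uniform on a sphere in a space of dimension at least $n-P-N$. So at query $e$,
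\[
\E\,T_{k_{e-1}+1}^2\le\frac{N}{\eta^2(n-P-N)} .
\]
For large $n$, Markov's inequality and a union bound show that all $K+1$ queries satisfy $T_{k_{e-1}+1}\le\iota$ with probability at least $9/10$. Fix a family $u_1,\dots,u_N$ for which this holds over the coins alone.

Now answer epoch $e$ with the truncated record whenever it is within $\eta$ of the true record, and with the true record otherwise. These answers have precision $\eta$. By $(*)$, on the event above they reproduce the run just considered. The output then has $|x_N|\le b\vartheta^N/2$. Strong convexity and \eqref{eq:theta} give
\[
f(w)-f^*\ge\frac\mu2\Big(\frac{b\vartheta^N}2\Big)^2\ge\frac\Delta\kappa\exp\Big(-4N\sqrt{\frac\mu a}\Big).
\]
Since $N\le(K+1)m$, this exceeds $\varepsilon$ when $c$ is small.
\end{proof}

To compare the two theorems, fix the problem parameters with $\Lambda\ge C\mu$, take $\eta=\varepsilon^2$, and let $\varepsilon$ be small. Then \eqref{eq:precision} holds, and the queries of V-CMA lie in a ball independent of $\varepsilon$, so both theorems apply in the same model. A larger $\Delta$ only enlarges the class of instances. The optimal number of epochs for success probability $1/2$ thus lies between $c\sqrt{\Lambda/\mu}$ and $\widetilde O(\sqrt{\Lambda/\mu}\log(1/\varepsilon))$. When $\Lambda<C\mu$, Theorem~\ref{thm:upper} already gives a polylogarithmic number of epochs.

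\section{Conclusions and future works}
\label{sec:conclusions}

On strongly convex sums, optimal control of plain epochs replaces the smoothness constant $L$ by $\Lambda$. If $\rho\sigma\le L^2P^{-3/2}$, control is as fast as accelerated variance reduction. If $\rho\sigma\ge L^2P^{1/2}$, it is no faster than the accelerated full-batch method. Between these thresholds it needs about $1+(\rho\sigma/\mu^2)^{1/4}P^{-1/8}$ epochs. All three statements hold at high accuracy and up to logarithmic factors.

The results are theoretical: the constants are not optimized, and we report no experiments. The proof of the lower bound uses finite precision, and we do not know whether exact real arithmetic allows more. The upper bound uses convex components, so it does not cover the neural networks trained in \cite{fcma}. Extending the V-cycle to nonconvex losses, and tuning its parameters from the running loss, are natural next steps.

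\end{document}
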